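\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cc}{\mathbf c}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}

\title{On the ergodicity of the adaptive preconditioned Crank--Nicolson
algorithm: an infinite dimensional counterexample and a sharp growth exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive preconditioned Crank--Nicolson (ApCN) algorithm of Hu, Yao and Li
samples a posterior on a function space while learning the proposal variances
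of finitely many Karhunen--Lo\`eve modes. We show that, under the standard
assumptions on the likelihood, this adaptation can destroy both ergodicity and
dimension independence. Take any infinite dimensional Gaussian prior, any
number of adapted modes, any positive regularization that leaves the adaptation
active, and any step size $\beta\le1/4$. We construct a smooth forward map of
linear growth for which the chain, started from the posterior itself, escapes
to infinity with probability as close to one as desired. On the same problem
the algorithm converges for every Karhunen--Lo\`eve discretization, but not
uniformly in the dimension, whereas the non-adaptive algorithm has a dimension
independent polynomial rate. The negative log-likelihood of the example grows
quadratically, and this exponent is sharp. If the negative log-likelihood is
nonnegative and subquadratic, ApCN converges in total variation and obeys the
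strong law for bounded functions, from every initial law that is absolutely
continuous with respect to the prior.
\end{abstract}

\section{Introduction}

When the unknown of a Bayesian inverse problem is a function, the posterior is
a measure on an infinite dimensional space \cite{stuart}, and one wants a Markov
chain Monte Carlo (MCMC) method whose behavior survives refinement of the
discretization. The preconditioned Crank--Nicolson (pCN) algorithm
\cite{cotter} is built for this purpose. Its proposal preserves the Gaussian
prior, so that only the negative log-likelihood $\Phi$ enters the acceptance
probability. Under further conditions on $\Phi$, it and its variants have
dimension independent spectral gaps \cite{hsv,rs,kimrao}.

Hu, Yao and Li \cite{hyl} combined pCN with the adaptive Metropolis idea of
\cite{hst}. Their ApCN algorithm sets the proposal variance of each of the
first $J$ Karhunen--Lo\`eve (KL) modes to its empirical variance, kept between
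two positive bounds. They proved the diminishing adaptation condition of
\cite{rr07} after restricting the posterior to a ball. They regarded that
restriction as a convenience and, following \cite{rr09}, the other condition of
\cite{rr07}, containment, as a technicality. This leaves open whether the
algorithm converges under their standing assumptions, namely that $\Phi$ is
nonnegative, Lipschitz on bounded sets and of polynomial growth. There is good
reason to expect so. The tuning parameter lies in a compact set and moves by
$O(n^{-1}\log n)$ at step $n$, every proposal contracts toward the origin, and
the posterior has Gaussian tails.

In this work we show that the answer is negative. For every prior and every
active adaptation with positive regularization and step size $\beta\le1/4$
(the ApCN experiments in \cite{hyl} use $1/5$), we construct a $\Phi$ of
quadratic growth for which the chain, started in equilibrium, goes to infinity
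with high probability. The empirical variance of a single mode acts as a
ratchet that carries the chain through regions of ever smaller posterior mass.
In this example the failure is an infinite dimensional effect: every KL
discretization converges, but not uniformly in the dimension. We also prove
convergence, from absolutely continuous initial laws, for every nonnegative
measurable $\Phi$ of subquadratic growth. For these step sizes, therefore, the
standard assumptions with growth exponent $p$ guarantee convergence exactly
when $p<2$.

It is known that adaptive algorithms can fail despite diminishing adaptation
\cite{brr,lrr}; see also \cite{craiu,lr}. In those examples the adaptation rule
is designed to fail. Rules used in practice are widely believed to be stable
\cite{vihola}, and this has been proved for adaptive Metropolis under tail
conditions \cite{sv}. Here the rule is a published one and only the likelihood
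is chosen. On the positive side, existing theory requires containment or
simultaneous drift conditions \cite{rr07,af}, or their Wasserstein analogues
\cite{br,hlrr}. Our convergence theorem needs only a growth bound on $\Phi$.

Section~\ref{sec:alg} describes the algorithm and states the results.
Section~\ref{sec:ex} constructs the example, and Section~\ref{sec:con}
discusses its scope. The two theorems are proved in the appendices.

\section{The adaptive pCN algorithm and its ergodicity}\label{sec:alg}

\subsection{The inference problem}

Let $X$ be an infinite dimensional separable Hilbert space and
$\mu_0=N(0,\mathcal C_0)$ the prior. The operator $\mathcal C_0$ has an
orthonormal eigenbasis $(e_j)$ with summable eigenvalues
$\alpha_1\ge\alpha_2\ge\dots>0$. The coordinates
$\xi_j(u)=\langle u,e_j\rangle/\sqrt{\alpha_j}$ are independent standard
normals under $\mu_0$. The posterior is
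$\mu(du)=Z^{-1}e^{-\Phi(u)}\mu_0(du)$, where $\Phi:X\to[0,\infty)$ is
measurable. The \emph{standard assumptions}
\cite[Assumptions 6.1]{cotter}, adopted in \cite{hyl}, are that for some
$K,p>0$,
\begin{equation}\label{e:std}
0\le\Phi(u)\le K(1+\|u\|^p),\qquad \Phi\text{ is Lipschitz on bounded sets.}
\end{equation}
The $d$-mode discretization replaces $\Phi$ by $\Phi_d=\Phi\circ\Pi_d$, where
$\Pi_d$ projects onto $e_1,\dots,e_d$. Its posterior is denoted by $\mu_d$. For
probability measures, $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

\subsection{The algorithm}

Fix a number $J\ge1$ of adapted modes, a step size $\beta\in(0,1)$, a
regularization $\epsilon>0$ and a pre-run length $N'\ge0$. For
$\theta\in\Theta=\prod_{j\le J}[1\wedge(\epsilon^2/\alpha_j),1]$, put
$\theta_j=1$ when $j>J$. The proposal $u'\sim Q_\theta(u,\cdot)$ is
\[
\xi_j(u')=(1-\beta^2\theta_j)^{1/2}\xi_j(u)+\beta\theta_j^{1/2}\eta_j,
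\qquad \eta_j\text{ independent }N(0,1).
\]
It is accepted with probability $1\wedge e^{\Phi(u)-\Phi(u')}$. Since
$Q_\theta$ is $\mu_0$-reversible, the resulting kernel $P_\theta$ is
$\mu$-reversible. Standard pCN is the case $\theta=\mathbf 1$.

The ApCN chain draws $u^{n+1}$ from $P_{\theta^n}(u^n,\cdot)$. Here
$\theta^n=\mathbf 1$ for $n<N'$, and afterwards
\[
\theta^n_j=1\wedge\Big(v^n_j+\frac{\epsilon^2}{\alpha_j}\Big),\qquad
v^n_j=\frac1{n+1}\sum_{i=0}^n\xi_j(u^i)^2
-\Big(\frac1{n+1}\sum_{i=0}^n\xi_j(u^i)\Big)^2 .
\]
In the notation of \cite{hyl}, $\theta_j=\lambda_j/\alpha_j$. The term
$\epsilon^2$ is part of the definition there, although the printed recursive
form omits it. We write $\F_n$ for the history up to time $n$.

With $\theta$ held fixed, quadratic growth of $\Phi$ causes no failure. Define
\[
\Delta(\ell)=\sup_{\theta\in\Theta}\ \sup_{|f|\le1}\Var_\mu(P_\theta^\ell f).
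\]
The next proof uses a weak Poincar\'e inequality \cite{rw,alpw} and the
positivity argument of \cite{ru}.

\begin{prop}\label{p:frozen}
If $0\le\Phi(u)\le K+\kappa\|u\|^2$ with $\kappa>0$, then
$\Delta(\ell)\le C\ell^{-1/(8\kappa\alpha_1)}$. The constant $C$ depends on
$\Phi$ only through $K$ and $\kappa$.
\end{prop}

\begin{proof}
Hermite polynomials diagonalize $Q_\theta$. Its spectrum on centered functions
therefore lies in $[0,1-\gamma_0]$, where
$1-\gamma_0=\max_{\theta,j}(1-\beta^2\theta_j)^{1/2}<1$. Put
$\Lambda=e^{-\Phi}\le1$. Dropping the rejection term gives
\[
\langle f,P_\theta f\rangle_\mu\ge Z^{-1}\int_0^1
\langle f1_{\Lambda>t},Q_\theta(f1_{\Lambda>t})\rangle_{\mu_0}\,dt\ge0 .
\]
Hence $P_\theta^2\le P_\theta$, and
\begin{equation}\label{e:dir}
\Var_\mu(f)-\Var_\mu(P_\theta f)\ge\mathcal E_\theta(f):=
\frac1{2Z}\iint(\Lambda(u)\wedge\Lambda(u'))(f(u)-f(u'))^2
\mu_0(du)Q_\theta(u,du').
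\end{equation}
Let $|f|\le1$. Use $\Var_\mu f\le Z^{-1}\Var_{\mu_0}f$ and the spectral gap of
$Q_\theta$, and split the double integral according to whether
$\|u\|,\|u'\|\le r$. This gives
\[
\gamma_0\Var_\mu f\le e^{K+\kappa r^2}\mathcal E_\theta(f)
+4Z^{-1}\mu_0(\|u\|>r).
\]
Jensen's inequality gives $Z\ge e^{-K-\kappa\sum\alpha_j}$. Also
$\mu_0(\|u\|>r)\le Ce^{-r^2/(4\alpha_1)}$, because $e^{\|u\|^2/(4\alpha_1)}$ is
integrable. Iterating \eqref{e:dir}, we obtain
\[
\Delta(\ell)\le\exp(-\gamma_0\ell e^{-K-\kappa r^2})+Ce^{-r^2/(4\alpha_1)}.
\]
Choose $r$ so that $e^{\kappa r^2}=\sqrt\ell$.
\end{proof}

The same $K$ and $\kappa$ serve for every $\Phi_d$, so this rate is dimension
independent.

\subsection{Ergodicity analysis}

We say that ApCN \emph{converges} for $\Phi$ if, whenever
$\Law(u^0)\ll\mu_0$,
\[
\|\Law(u^n)-\mu\|\to0\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nf(u^i)\to\mu(f)\quad\text{almost surely}
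\]
for each bounded measurable $f$.

\begin{thm}[Convergence]\label{t:conv}
Let $J\ge1$, $N'\ge0$, $\epsilon>0$ and $\beta\in(0,1)$. If $\Phi$ is
measurable and $0\le\Phi(u)\le K+\|u\|^2/(320J\alpha_1)$ for some $K$, then
ApCN converges. In particular, it converges under \eqref{e:std} when $p<2$.
\end{thm}

Our main result is that this conclusion fails at $p=2$.

\begin{thm}[Divergence]\label{t:div}
Let $\mu_0$ be any prior as above, and let $J\ge1$, $N'\ge0$,
$0<\epsilon^2<\alpha_1$, $0<\beta\le1/4$ and $0<\delta<1$. There is a
$C^\infty$ map $G:X\to\R$, Lipschitz on bounded sets and with
$|G(u)|\le C(1+\|u\|)$, such that $\Phi=G^2/2$ satisfies \eqref{e:std} with
$p=2$ and has the following properties.
\begin{enumerate}
\item[(i)] If $u^0\sim\mu$, then with probability at least $1-\delta$,
\[
\xi_{J+1}(u^n)\ge\beta\sqrt{\log n}\quad\text{for all large }n.
\]
Consequently $\liminf_n\|\Law(u^n)-\mu\|\ge1-\delta$, and the law of large
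numbers fails for the indicator of every ball.
\item[(ii)] For every $d>J$, ApCN converges for $\Phi_d$.
\item[(iii)] If $u_d^n$ is the ApCN chain for $\Phi_d$ started from $\mu_d$,
then
\[
\liminf_{n\to\infty}\ \sup_{d>J}\|\Law(u_d^n)-\mu_d\|\ge1-\delta .
\]
\end{enumerate}
\end{thm}

This $\Phi$ comes from a single observation of $G(u)$ in standard Gaussian
noise, with observed value $0$. The condition $\epsilon^2<\alpha_1$ says only
that the adaptation is active, since otherwise $\theta^n\equiv\mathbf 1$.
Because $\mu$ and $\mu_0$ are equivalent, divergence also has positive
probability when $u^0$ is drawn from the prior.

The adaptation does diminish in this example. By \eqref{e:da} below, almost
surely $|\theta^{n+1}-\theta^n|=O(n^{-1}\log n)$, and successive kernels differ
by the same order in total variation, uniformly on each ball.

\section{A divergent example}\label{sec:ex}

\subsection{The mechanism}

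The likelihood will equal one on a sequence of small sets, called wells,
\[
B_{k_0},\ A_{k_0},\ B_{k_0+1},\ A_{k_0+1},\ \dots,
\]
which go to infinity, and it will be tiny away from them. On the relevant time
scales the chain jumps only between consecutive wells. The jump probabilities
depend exponentially on the empirical variance $v$ of the first mode. The link
$B_k\leftrightarrow A_k$ is open only when $v$ is small, and the link
$A_k\leftrightarrow B_{k+1}$ only when $v$ is large.

A long stay in $B_k$ makes $v$ small and opens the way to $A_k$. Arrival in
$A_k$ raises $v$, which closes the way back and opens the way to $B_{k+1}$. A
long stay there lowers $v$ and closes that link in turn. The effect resembles a
feedback ratchet in statistical physics \cite{cao}. The non-adapted modes,
three for each well, are used to suppress every other transition, including the
return toward the origin that the proposal favors.

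\subsection{The forward map}

In this section and Appendix~\ref{a:div}, the positive constants $c,C$ do not
depend on $i$, $k$, $n$ or $k_0$. The symbol $\asymp$ denotes two-sided bounds
with such constants, and $k_0$ is sufficiently large. Write
\[
x=\xi_1,\qquad z=\xi_{J+1},\qquad y_l=\xi_{J+1+l}\quad(l\ge1).
\]
The potential will depend on these coordinates only. The proposal multiplies
$z$ and each $y_l$ by $\rho=\sqrt{1-\beta^2}$, and $\rho^2\ge15/16$. If $x$ has
empirical variance $v$, the proposal multiplies $x$ by
\[
\rho(v)=\big(1-\beta^2(1-\omega+v\wedge\omega)\big)^{1/2},
\qquad\omega=1-\epsilon^2/\alpha_1\in(0,1).
\]
Thus $-\rho'(v)\asymp1$ on $[0,\omega]$, and $\rho(\omega)=\rho$. A pre-run
step corresponds to $v=\omega$.

For vectors $s,s'$ and $0<r<1$, define the symmetric function
\begin{equation}\label{e:h}
h_r(s,s')=\frac{r^2(|s|^2+|s'|^2)-2r\,s\cdot s'}{2(1-r^2)}
=\frac{|s'-rs|^2}{2(1-r^2)}-\frac{|s'|^2}2 .
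\end{equation}

We index the wells as $S_{2k}=B_k$ and $S_{2k+1}=A_k$. Put
\[
T_k=(k!)^4,\qquad L_i=\log T_{\lfloor i/2\rfloor},\qquad a=(1-\rho(0))/2 .
\]
Then $L_i\asymp i\log i$ and $L_{i+1}/L_i\to1$. The table prescribes the
$x$-coordinate $x_i$ and the mass $m_i$ of each well. It also prescribes the
forward jump probability $r_i$ when $\rho(v)$ has the reference value $\rho_i$.
\[
\begin{array}{c|cccc}
 & x_i & m_i & r_i & \rho_i\\ \hline
i=2k & (-1)^k\sqrt k & T_k^{-1/5} & 1/T_k & \rho(0)\\
i=2k+1 & (1+a)(-1)^k\sqrt k & k^{-1.9}T_k^{-1/5} & k^4/T_k & \rho
\end{array}
\]

Define $g_i>0$ by
\[
\frac{\rho g_i^2}{\beta^2}=\frac94\rho^2(L_i+L_{i+1})-3\rho\sqrt{L_iL_{i+1}}
+h_{\rho_i}(x_i,x_{i+1})-\log\frac{m_{i+1}}{r_i}.
\]
The third term is $O(i)=o(L_i)$, and the logarithm is $(4/5+o(1))L_i$. Hence
\[
\frac{g_i^2}{\beta^2L_i}\longrightarrow\frac92\rho-3-\frac4{5\rho}
\in[0.5,0.7].
\]
So $g_i$ is well defined for large $i$, and so is the number
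$\tilde g_i\asymp\sqrt{L_i}$ given by
$g_{i-1}^2+\tilde g_i^2+g_i^2=\frac32\beta^2L_i$. Let $\cc_i$ be the vector in
the $(z,y)$ coordinates whose only nonzero entries are
\[
z=z_i:=\beta\sqrt{3L_i},\qquad y_{2i-1}=g_{i-1},\qquad y_{2i}=\tilde g_i,
\qquad y_{2i+1}=g_i .
\]
These choices give $|\cc_i|^2=\frac92\beta^2L_i$ and
\begin{gather}
m_{i+1}\exp\{-h_\rho(\cc_i,\cc_{i+1})-h_{\rho_i}(x_i,x_{i+1})\}=r_i,
\label{e:near}\\
h_\rho(\cc_i,\cc_j)=\tfrac94\rho^2(L_i+L_j)-3\rho\sqrt{L_iL_j}
\qquad(|i-j|\ge2).\label{e:far}
\end{gather}
Define a half-width $b_i$ by
\begin{equation}\label{e:b}
b_i^9\exp\{-(x_i^2+|\cc_i|^2)/2\}=m_i .
\end{equation}
Since $9\beta^2/4<1/5$, we have $e^{-CL_i}\le b_i\le e^{-cL_i}$.

The well $S_i$ is the set of $u\in X$ that satisfy two kinds of constraints.
\begin{itemize}
\item The nine \emph{tight} coordinates, namely $x$, $z$ and $y_l$ with
$|l-2i|\le3$, each lie within $b_i$ of the corresponding entry of
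$(x_i,\cc_i)$.
\item The \emph{loose} coordinates, namely $y_l$ with $|l-2i|\ge4$, satisfy
$|y_l|\le|l-2i|^{1/2}$.
\end{itemize}
We use only the wells with $i\ge2k_0$, and set $S_{2k_0-1}=\emptyset$.

For each of $x,z,y_1,\dots,y_{i^2}$ take a smooth $[0,1]$-valued cutoff that
equals one on the interval allowed by $S_i$ and vanishes at distance
$e^{-i^2}$ or more from it. Let $\chi_i$ be the product of these cutoffs. The
supports of the $\chi_i$ are disjoint, as the coordinates $x$ and $z$ show, and
a bounded set meets only finitely many of them because $z_i\to\infty$. Set
\[
\Psi(u)=L_{2k_0}+\frac{100z^2}{\beta^2},\qquad
G=\sqrt{2\Psi}\,\Big(1-\sum_{i\ge2k_0}\chi_i\Big),\qquad\Phi=G^2/2 .
\]
Then $G$ has the regularity and growth stated in Theorem~\ref{t:div}. Moreover
$\Phi=0$ on the wells, and $\Phi=\Psi$ off the supports of the $\chi_i$.

The loose constraints hold simultaneously with prior probability at least $c$.
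So \eqref{e:b} gives $\mu_0(S_i)\asymp m_i$. A point of
$\supp\chi_i\setminus S_i$ either has one of $i^2+2$ coordinates in a layer of
width $e^{-i^2}$, or violates a loose constraint with $l>i^2$. This set thus
has prior mass at most $Ce^{-ci^2}$. Finally
$e^{-\Psi}\le m_{2k_0}^5$ and $\sum_{i>2k_0}m_i\le Ck_0^{-4/5}m_{2k_0}$.
Therefore
\begin{equation}\label{e:mass}
\mu(B_{k_0})\to1\qquad\text{as }k_0\to\infty .
\end{equation}

\subsection{The transition probabilities}

Let $\psi_i(v)=\exp\{h_{\rho_i}(x_i,x_{i+1})-h_{\rho(v)}(x_i,x_{i+1})\}$.

\begin{lem}\label{l:rates}
Suppose that the current empirical variance of $x$ is $v$. Uniformly over the
position inside the current well, the one-step probabilities satisfy
\begin{align*}
B_k\to A_k&:\ \asymp\psi_{2k}(v)/T_k, &
A_k\to B_k&:\ \asymp k^{1.9}\psi_{2k}(v)/T_k,\\
A_k\to B_{k+1}&:\ \asymp k^4\psi_{2k+1}(v)/T_k, &
B_{k+1}\to A_k&:\ \asymp k^{2.9}\psi_{2k+1}(v)/T_k .
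\end{align*}
From $S_i$, the probability of leaving $S_{i-1}\cup S_i\cup S_{i+1}$ is at most
$Ce^{-1.1L_i}$. The function $\psi_{2k+1}$ is nondecreasing and equals one for
$v\ge\omega$, and
\begin{equation}\label{e:psi}
e^{-Ck(v\wedge\omega)}\le\psi_{2k}(v)\le e^{-ck(v\wedge\omega)},\qquad
\psi_{2k+1}(v)\le e^{-ck(\omega-v\wedge\omega)} .
\end{equation}
\end{lem}

\begin{proof}
For scalars $s,s'$,
\[
\partial_rh_r(s,s')=\frac{(s-s')^2}{4(1-r)^2}-\frac{(s+s')^2}{4(1+r)^2}.
\]
Take $(s,s')=(x_i,x_{i+1})$ and $\rho\le r\le\rho(0)$. If $i=2k$, the first
fraction is at most $k/16$ and the second lies in $[k/4,Ck]$. If $i=2k+1$, the
first is at least $k$ and the second is at most $k/4$. Integrating in $r$
proves the statements about $\psi_i$.

\emph{Neighboring wells.} Let $u\in S_i$ and $|j-i|\le1$. Proposals in $S_j$
are always accepted, and the proposed coordinates are independent. If $y_l$ is
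loose for $S_j$ and $q=|l-2j|$, then currently $|y_l|\le\sqrt{q+2}$. Its
constraint is therefore met with probability at least $\max(c,1-Ce^{-cq})$. The
product of these probabilities is at least $c$.

A coordinate that is tight for $S_j$ but loose for $S_i$ has center zero in
both and current modulus at most $\sqrt5$. It contributes a factor
$\asymp b_j$. A coordinate that is tight for both contributes, up to constants,
$b_j$ times the proposal density between the centers, because
$(b_i+b_j)\sqrt{L_i}\to0$. By \eqref{e:h} and \eqref{e:b}, the probability of
proposing a point of $S_j$ is
\[
\asymp m_j\exp\{-h_\rho(\cc_i,\cc_j)-h_{\rho(v)}(x_i,x_j)\}.
\]
The four estimates now follow from \eqref{e:near}, the symmetry of $h_r$, and
the ratios $m_{2k}/m_{2k+1}=k^{1.9}$ and $m_{2k+1}/m_{2k+2}\asymp k^{-1.1}$.

\emph{All other moves.} A proposal $u'$ outside $S_{i-1}\cup S_i\cup S_{i+1}$
falls under one of four cases. Let $I=[z_i/10,2z_i]$.

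(a) $z(u')\notin I$. By the Gaussian tail bound this has probability at most
$2\exp\{-(\frac32(\rho-0.1)^2-o(1))L_i\}$, and $\frac32(\rho-0.1)^2>1.12$.

(b) $z(u')\in I$ and $u'$ lies in no $\supp\chi_j$. Then $\Phi(u')\ge3L_i$, so
the acceptance probability is at most $e^{-3L_i}$.

(c) $u'\in\supp\chi_j\setminus S_j$ with $|j-i|\le1$. Either a coordinate lands
in one of the thin layers, or a loose constraint with $l>j^2$ fails. This has
probability at most $Ce^{-ci^2}$.

(d) $z(u')\in I$ and $u'\in\supp\chi_j$ with $|j-i|\ge2$. Then
$L_j\asymp L_i$, so $j\asymp i$ and $j^2>2i+1$. Project onto the tight
coordinates of $S_j$ together with $y_{2i-1},y_{2i},y_{2i+1}$. These contain
the supports of $\cc_i$ and $\cc_j$. The projection of $\supp\chi_j$ has volume
at most $Cb_j^9i^{3/2}$. In these coordinates $u$ and $u'$ are within
$O(\sqrt i)=o(\sqrt{L_i})$ of their respective centers. Bounding the density of
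$x(u')$ by a constant, we find that the probability for this $j$ is at most
\[
b_j^9\exp\Big\{-\frac{|\cc_j-\rho\cc_i|^2}{2\beta^2}+o(L_i)\Big\}
=m_j\,e^{-h_\rho(\cc_i,\cc_j)+o(L_i)}=e^{-(F(t)+o(1))L_i}.
\]
Here $t=\sqrt{L_j/L_i}$, and by \eqref{e:far},
\[
F(t)=\frac{t^2}5+\frac94\rho^2(1+t^2)-3\rho t
\ge\frac94\rho^2\Big(1-\frac1{1/5+9\rho^2/4}\Big)>1.19 .
\]
Summing over the $O(i)$ possible values of $j$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

For the ApCN algorithm, ergodicity does not follow from the standard
assumptions, and a well-defined acceptance probability in function space does
not ensure dimension independence. When $\beta\le1/4$ and
$0<\epsilon^2<\alpha_1$, the assumptions \eqref{e:std} guarantee convergence if
and only if $p<2$.

A familiar safeguard removes the failure. Suppose that a fixed fraction $q>0$
of the proposals, chosen at random, are independent prior draws. For every
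$\Phi\ge0$ each kernel then dominates $qZ\mu$. Steps 1 and 4 of
Appendix~\ref{a:conv}, with this bound in place of \eqref{e:dom}, give
convergence from any starting point.

The example has limitations. The forward map is built for the given prior and
tuning constants, its derivatives grow rapidly at infinity, and the constants
involved are very large. We do not claim that ApCN fails for a specific
differential equation model. It remains open whether divergence can occur for
globally Lipschitz forward maps, and for which larger step sizes it can occur.

\appendix

\section{Proof of Theorem~\ref{t:conv}}\label{a:conv}

By Proposition~\ref{p:frozen}, it suffices to prove the following criterion.

\begin{lem}\label{l:crit}
If $\Phi:X\to[0,\infty)$ is measurable and $\Delta(\ell)=O(\ell^{-40J})$, then
ApCN converges.
\end{lem}

\begin{proof}
\emph{Step 1: the adaptation is slow.} Write $\bar\xi=(\xi_1,\dots,\xi_J)$ and
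$Y_n=1+\max_{i\le n}|\bar\xi(u^i)|_\infty$. Every proposal satisfies
$|\xi_j(u')|\le(1-\gamma_0)|\xi_j(u)|+|\eta_j|$. By induction,
$Y_n\le Y_0+M_n/\gamma_0$, where $M_n$ is the largest modulus of $nJ$ standard
normals. In particular $Y_n=O(\sqrt{\log n})$ almost surely, and
$\E M_n^3=O(\log^{3/2}n)$. For $n>N'$,
\begin{equation}\label{e:da}
|\theta^{n+1}-\theta^n|\le\frac{CY_{n+1}^2}n,\qquad
\|P_\theta(u,\cdot)-P_{\theta'}(u,\cdot)\|
\le C(1+|\bar\xi(u)|)\,|\theta-\theta'| .
\end{equation}
The first bound follows from the definition of $v_j^n$. The second holds for
the Gaussian proposals by Pinsker's inequality. It passes to the kernels
because the acceptance rule does not depend on $\theta$.

\emph{Step 2: an invariant measure.} Let
\[
\Sigma_n=\sum_{i\le n}\big(\xi_j(u^i),\xi_j(u^i)^2\big)_{j\le J}\in\R^{2J}.
\]
Since $\theta^n$ is a function of $n$ and $\Sigma_n$, the pair $(u^n,\Sigma_n)$
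is a time-inhomogeneous Markov chain. A step first updates $u$ by a
$\mu$-invariant kernel with $\Sigma$ fixed, and then translates $\Sigma$ with
$u$ fixed. Both operations preserve $\mu\otimes\Leb$. Product invariant
measures of a similar kind are known for self-repelling diffusions \cite{bg}.

\emph{Step 3: domination.} At a fixed state, the mean acceptance probability is
positive and continuous on the compact set $\Theta$. So the event $\Omega_m$
that at least two proposals have been accepted by time $m$ has probability
tending to one.

On $\Omega_m$, the law of $(u^m,\Sigma_m)$ is absolutely continuous with
respect to $\mu\otimes\Leb$. To see this, fix the acceptance times. Let
$U_0,\dots,U_r$, with $r\ge2$, be the successive states, and $n_0,\dots,n_r$
their holding times. Since $Q_\theta(u,\cdot)\ll Q_{\mathbf 1}(u,\cdot)$, their
joint law on this event is absolutely continuous with respect to that of the
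stationary Gaussian chain with kernel $Q_{\mathbf 1}$. Hence the law of
$(\bar\xi(U_0),\dots,\bar\xi(U_{r-1}),U_r)$ is absolutely continuous with
respect to $\Leb\otimes\mu_0$. With the other variables fixed, $\Sigma_m$ is a
polynomial function of $(\bar\xi(U_0),\bar\xi(U_1))$. Its Jacobian is, up to
sign, $\prod_j2n_0n_1(\xi_j(U_1)-\xi_j(U_0))$, which is nonzero almost
everywhere. This proves the claim, as $\mu_0$ and $\mu$ are equivalent.

We can therefore choose $m>N'$, $W<\infty$ and an event $\Omega\in\F_m$, of
probability arbitrarily close to one, on which $Y_0\le W$ and such that
\begin{equation}\label{e:dom}
\PP\big(\Omega,\ (u^n,\Sigma_n)\in\cdot\,\big)\le W\,\mu\otimes\Leb
\end{equation}
for $n=m$. By Step 2, \eqref{e:dom} holds for all $n\ge m$.

\emph{Step 4: freezing the parameter.} As in \cite{rr07}, we compare the chain
with one that stops adapting. Let $|f|\le1$ and $\mu(f)=0$. For large $t$, put
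$\ell=\lceil t^{1/4}\rceil$ and $n=t-\ell$. Then
\[
\E[f(u^t)\mid\F_n]-P_{\theta^n}^\ell f(u^n)=\sum_{i=n}^{t-1}
\E\big[(P_{\theta^i}-P_{\theta^n})P_{\theta^n}^{t-i-1}f(u^i)\mid\F_n\big].
\]
By \eqref{e:da}, the modulus of the right side has expectation on $\Omega$ at
most $C\ell^2t^{-1}\E[1_\Omega Y_t^3]\le Ct^{-1/3}$. Next,
$|\Sigma_n|_\infty\le tY_t^2$, so \eqref{e:dom} gives
\[
\E\big[1_\Omega|P_{\theta^n}^\ell f(u^n)|\big]
\le W(2t^2)^{2J}\Delta(\ell)^{1/2}+\PP(\Omega,\ Y_t^2>t)\le Ct^{-1/3}.
\]
Thus
\[
\E\big[1_\Omega\,|\E[f(u^t)\mid\F_{t-\ell}]|\big]\le Ct^{-1/3},
\]
uniformly in $f$. Since $\PP(\Omega)$ is arbitrarily close to one, this proves
convergence in total variation.

The same bound gives $|\E[1_\Omega f(u^s)f(u^t)]|\le Ct^{-1/3}$ for
$s\le t-\ell$. Hence
\[
\E\Big[1_\Omega\Big(\frac1n\sum_{t\le n}f(u^t)\Big)^2\Big]\le Cn^{-1/3}.
\]
By the Borel--Cantelli lemma, the averages tend to zero almost surely on
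$\Omega$ along $n=j^4$. As $f$ is bounded, they do so along all $n$.
\end{proof}

\section{Proof of Theorem~\ref{t:div}}\label{a:div}

Write $x^n=x(u^n)$, and let $\bar x_n$ and $v_n$ be the empirical mean and
variance of $x^0,\dots,x^n$. We use the identity
\begin{equation}\label{e:v1}
(n+2)(v_{n+1}-v_n)=\frac{n+1}{n+2}(x^{n+1}-\bar x_n)^2-v_n .
\end{equation}
We also split the times $0,\dots,n$ into groups. If group $\alpha$ contains a
fraction $w_\alpha$ of the times (its \emph{weight}) and has mean $M_\alpha$,
then
\begin{equation}\label{e:v2}
v_n\ge\sum_{\alpha<\alpha'}w_\alpha w_{\alpha'}(M_\alpha-M_{\alpha'})^2,
\qquad(M_\alpha-\bar x_n)^2\le\frac{1-w_\alpha}{w_\alpha}\,v_n .
\end{equation}

Say that the chain is \emph{settled in $B_k$} at time $n$ if $u^n\in B_k$, at
least three quarters of $u^0,\dots,u^n$ lie in $B_k$, $v_n\le\omega/4$, and
$T_k^{1/2}\le n\le T_k/k$. We take $k_0$ so large that $T_{k_0}^{1/2}>N'$.

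\begin{lem}\label{l:cycle}
Let $k\ge k_0$, and suppose that the chain is settled in $B_k$ at a stopping
time $\sigma$. There is a stopping time $\sigma'>\sigma$ such that, with
conditional probability at least $1-Ck^{-1.1}\log k$, the chain stays in
$B_k\cup A_k\cup B_{k+1}$ until $\sigma'$ and is settled in $B_{k+1}$ at
$\sigma'$.
\end{lem}

\begin{proof}
Abbreviate $B=B_k$, $A=A_k$, $B'=B_{k+1}$ and $T=T_k$. Let $b\le e^{-ck}$ be
the largest of their three half-widths. Call a move from $B\cup A\cup B'$ at
time $n$ \emph{forbidden} if
\begin{itemize}
\item it ends outside the current well and its two neighbors; or
\item it crosses a link $A_j\leftrightarrow B_{j+1}$ while $v_n\le\omega/2$; or
\item it crosses a link $B_j\leftrightarrow A_j$ while $v_n\ge\omega/4$.
\end{itemize}
By Lemma~\ref{l:rates}, each step is forbidden with conditional probability at
most $Ce^{-ck}/T$. Let $\varphi$ be the time at which the first forbidden move
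after $\sigma$ is completed. Then $\PP(\varphi\le k^3T)\le Ce^{-ck}$. All
pathwise statements below concern times before $\varphi$; we never condition on
the absence of forbidden moves. Define
\[
\tau=\inf\{n>\sigma:v_n\ge\omega/2\},\qquad
\sigma'=\inf\{n>\tau:v_n\le\omega/4\}.
\]
The chain lies in $B\cup A$ from $\sigma$ to $\tau$.

\emph{Step 1: the state at time $\tau$.} For $\sigma\le n\le\tau$, let $w_n$ be
the weight of the times in $(\sigma,n]$ spent in $A$. The times spent in $B$
have weight at least $3/4-w_n$. By \eqref{e:v2},
\[
ck\,w_n(3/4-w_n)\le v_n<1\qquad(n<\tau).
\]
Now $w_\sigma=0$, and $w_n$ changes by at most $1/n\le1/k$ in one step. So
$w_n\le C/k$ for all $n\le\tau$, and the times in $B$ have weight at least
$2/3$. Applying \eqref{e:v2} again, and bounding $v_n$ by the mean square
distance from $x_{2k}$, we get
\begin{equation}\label{e:w}
ckw_n\le v_n\le C(\sigma/n+kw_n+b^2),\qquad
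|\bar x_n-x_{2k}|\le\sqrt{v_n/2}+b .
\end{equation}
By \eqref{e:v1}, $v_\tau-v_{\tau-1}\le Ck/\tau$. Thus $v_{\tau-1}\ge\omega/4$,
$v_\tau\le1$ and $|\bar x_\tau-x_{2k}|\le1$. If $u^\tau$ were in $B$, we would
have
\[
|x^\tau-\bar x_{\tau-1}|\le\sqrt{v_{\tau-1}/2}+2b<\sqrt{v_{\tau-1}},
\]
and the variance would have decreased at that step. Hence $u^\tau\in A$, and
the chain lies in $A\cup B'$ from $\tau$ to $\sigma'$.

\emph{Step 2: the size of $\tau$.} We show that, outside an event of
probability $Ck^{-2}$,
\begin{equation}\label{e:tau}
T/k^2\le\tau\le T^*:=k^{1/20}T .
\end{equation}
The lower bound holds because a step from $B$ enters $A$ with probability at
most $C/T$.

For the upper bound, call a visit to $A$ \emph{aborted} if it ends with a move
back to $B$ made at a time before $\tau\wedge T^*$. Consider a visit that
begins at time $t\le T^*$ and is still in progress at time $t+l<\tau$. Then
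$(l+1)/(t+l+1)\le w_{t+l}\le C/k$. So $l<t$, and \eqref{e:w} gives
$v_{t+l}\ge ckl/t$. By Lemma~\ref{l:rates}, the probability of returning to $B$
at that step is at most
\[
Ck^{1.9}T^{-1}e^{-ck^2l/t}.
\]
The sum over $l\ge0$ is at most $Ck^{-0.1}t/T\le Ck^{-1/20}$. With
$\gamma=1/2000$, the sum over $l\ge tk^{\gamma-2}$ is at most
$Ce^{-ck^\gamma}$. Apply these bounds successively to the first 40 visits.
Outside an event of probability $Ck^{-2}$, at most 39 visits are aborted, and
an aborted visit that begins at $t$ lasts at most $2tk^{\gamma-2}$ steps.

Suppose that this holds and that $\tau>T^*$. Put $t_j=Tk^{2\gamma j}$, so that
$t_{40}=Tk^{1/25}<T^*/3$. Since $l<t$ above, every visit that begins before
$t_{40}$ is aborted. Hence one of the 40 intervals $[t_j,t_{j+1})$,
$0\le j<40$, contains the beginning of no visit. For all $n$ in
$[k^\gamma t_j,t_{j+1})$, the chain is then in $B$ and $w_n\le C/k^2$. Because
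$\sigma\le T/k$, \eqref{e:w} gives $v_n\le C/k$ at these times.

But a step from $B$ with $v_n\le C/k$ enters $A$ with conditional probability
at least $c/T$, by \eqref{e:psi}. For fixed $j$, the probability of at least
$Tk^{2\gamma}/2$ consecutive such steps without entering $A$ is at most
$e^{-ck^{2\gamma}}$. A union bound over $j$ proves \eqref{e:tau}.

\emph{Step 3: monotonicity after $\tau$.} Condition on $\F_\tau$, with
$\tau<\varphi$ and \eqref{e:tau} in force. Let $\tau_1=\lceil1.1\tau\rceil$,
and let $N_n$ count the times in $(\tau_1,n]$ spent in $A$. Define
\[
\zeta=\inf\{n:N_n>n/2\},\qquad R=\min(\sigma',\zeta,\varphi,k^3T).
\]
Split the times up to $n$ into three groups: the old times $0,\dots,\tau$, the
later times in $A$, and the later times in $B'$. The means of the nonempty
groups are at least $c\sqrt k$ apart. Also
$\sum_{\alpha<\alpha'}w_\alpha w_{\alpha'}\ge(1-\max_\alpha w_\alpha)/2$. So by
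\eqref{e:v2}, if $v_n\le2$, one group is \emph{dominant}: its weight is at
least $1-C/k$ and its mean is within $1$ of $\bar x_n$. For $n\le\zeta$ the
$A$-group has weight at most $2/3$ and is not dominant. For $n\le\tau_1$ only
the old group can be dominant, and for $n\ge\tau_1$ it cannot be.

Let $\tau\le n<R$. We claim that
\begin{equation}\label{e:mono}
v_{n+1}\wedge\omega\ge v_n\wedge\omega\quad
\text{if }u^{n+1}\in A,\text{ or if }n<\tau_1\text{ and }u^{n+1}\in B'.
\end{equation}
If $v_n>2$, then $v_{n+1}>1>\omega$. Otherwise the new state does not belong to
the dominant group, so $(x^{n+1}-\bar x_n)^2\ge ck$ and the variance increases
by \eqref{e:v1}. This proves the claim. It follows that $\sigma'>\tau_1$. Also
$v_{\tau_1}>2$, because no group is dominant at $\tau_1$.

\emph{Step 4: the time spent in $A$.} Write $\psi=\psi_{2k+1}$. At a time
$n<R$, a step from $B'$ starts a visit to $A$ with probability at most
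$Ck^{2.9}\psi(v_n)/T$. By \eqref{e:mono}, every step of that visit before $R$
ends it with probability at least $ck^4\psi(v_n)/T$. Its expected length up to
time $R$ is thus at most $CT/(k^4\psi(v_n))$. The product of these two bounds
is $Ck^{-1.1}$. A visit in progress at $\tau_1$ contributes at most
$CT/k^4\le C\tau/k^2$ in expectation. Summing over starting times gives, for
each fixed integer $t\ge\tau$,
\begin{equation}\label{e:N}
\E N_{R\wedge t}\le Ck^{-1.1}\,\E(R\wedge t).
\end{equation}

If $R=\zeta\in(t/2,t]$, then $N_{R\wedge t}>t/4$. By \eqref{e:N} this has
probability at most $Ck^{-1.1}$. Since $k^3T\le k^5\tau$, only $O(\log k)$
values $t=2^j\tau$ are needed. Hence $\PP(R=\zeta)\le Ck^{-1.1}\log k$.

Next, $v_{R-1}>\omega/4$, so
\[
\frac\omega4R\le\sum_{n<R}(x^n-x_{2k+2})^2\le Ck(\tau+N_R)+b^2R .
\]
With \eqref{e:N} for $t=k^3T$, this gives $\E R\le Ck\tau+Ck^{-0.1}\E R$.
Therefore $\E R\le Ck\tau\le Ck^{1.05}T$, and $\PP(R=k^3T)\le Ck^{-1.95}$.

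\emph{Step 5: the state at time $\sigma'$.} Outside events of total probability
$Ck^{-1.1}\log k$, we have \eqref{e:tau} and
$\tau_1<\sigma'<\min(\zeta,\varphi,k^3T)$. The quantity $v_n\wedge\omega$
decreases at the step into $\sigma'$, so $u^{\sigma'}\in B'$ by
\eqref{e:mono}. At that time the dominant group can only be the $B'$-group.
Finally,
\[
T_{k+1}^{1/2}\le T/k^2\le\sigma'\le k^3T\le T_{k+1}/(k+1).
\]
So the chain is settled in $B_{k+1}$.
\end{proof}

\begin{proof}[Proof of (i)]
Let $u^0\sim\mu$. By \eqref{e:mass} and Lemma~\ref{l:rates}, with probability
tending to one as $k_0\to\infty$ the chain starts in $B_{k_0}$ and stays there
until time $\lceil T_{k_0}^{1/2}\rceil$. It is then settled in $B_{k_0}$. The
series $\sum_kk^{-1.1}\log k$ converges. So for large $k_0$,
Lemma~\ref{l:cycle} shows that with probability at least $1-\delta$ the chain
settles in every $B_k$, $k\ge k_0$, in turn.

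Between settling in $B_k$ and settling in $B_{k+1}$, we have $n\le T_{k+1}$ and
$z(u^n)\ge\beta\sqrt{3\log T_k}-1$. Since $\log T_{k+1}/\log T_k\to1$, this is
at least $\beta\sqrt{\log n}$ for large $k$. On this event the chain eventually
leaves every ball for good, which gives the two stated consequences.
\end{proof}

\begin{proof}[Proof of (ii)]
If $\Pi_d$ discards $y_{2i}$, then $\chi_i\circ\Pi_d=0$, because $\chi_i$
requires $y_{2i}$ to be close to $\tilde g_i$. Only finitely many cutoffs
remain, and $z$ is bounded on their supports. So $\Phi_d-\Psi$ is bounded. A
bounded change of potential alters variances and the forms $\mathcal E_\theta$
by bounded factors. By \eqref{e:dir} and Lemma~\ref{l:crit}, it is enough to
prove $\mathcal E_\theta(f)\ge c\Var(f)$ for the potential $\Psi$, uniformly in
$\theta$.

For this potential, $z$ is itself a reversible Markov chain, with a kernel $P$
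that does not depend on $\theta$. Proposals that decrease $z^2$ are always
accepted, so $V(z)=z^2$ satisfies $PV\le(1-\beta^2)V+\beta^2$. Compact sets are
small, since the density of accepted moves is positive and continuous. The
chain is therefore geometrically ergodic \cite[Chapter 15]{mt}, and a
geometrically ergodic reversible chain has a spectral gap
\cite[Theorem 2.1]{rr97}. Its acceptance probability is bounded below, as one
sees from the proposals with $|z'|\le\max(|z|,1)$.

Write $f=f_0(z)+f_1$, where $f_1$ has mean zero given $z$, and let $s(z)$ be
the conditional variance of $f$. The other coordinates have their prior law and
are independent of $z$. Averaging over them, with the spectral gap $\gamma_0$
of their proposal, gives
\[
\E[(f(u)-f(u'))^2\mid z,z']\ge(f_0(z)-f_0(z'))^2+\gamma_0(s(z)+s(z')).
\]
Inserting this in \eqref{e:dir} yields
$\mathcal E_\theta(f)\ge c\Var(f_0)+c\,\E s(z)=c\Var(f)$.
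\end{proof}

\begin{proof}[Proof of (iii)]
By continuity, $\Phi_d\to\Phi$ pointwise. Dominated convergence then gives
$\|\mu_d-\mu\|\to0$. Run the chains for $\Phi_d$ and $\Phi$ from the same point
with the same normal and uniform variables. For fixed $n$, almost surely they
make the same first $n$ decisions once $d$ is large. Hence
\[
\|\Law(u_d^n)-\mu_d\|\to\|\Law(u^n)-\mu\|\qquad\text{as }d\to\infty,
\]
and (iii) follows from (i).
\end{proof}

\end{document}
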